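# A Short Proof of Strong Convergence of a Modified CQ Algorithm for the Multiple-Sets Split Feasibility Problem and the Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a short, self-contained proof of the strong convergence theorem of Kesornprom, Pholasa and Cholamjiak for a viscosity relaxed CQ algorithm in Hilbert spaces. The hypotheses are theirs: the constraints are level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets, some feasible point is fixed by the given nonexpansive mapping, and the parameters satisfy their three conditions. A single inequality yields both boundedness and convergence, with no division into cases and no appeal to a lemma on real sequences. Their weak convergence theorem follows from part of the same argument.

**Keywords :** multiple-sets split feasibility problem; relaxed CQ algorithm; viscosity approximation; nonexpansive mapping; Hilbert space.

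**2010 Mathematics Subject Classification :** 47J25; 47H09; 65K10.

## 1 Introduction

Let $H$ and $K$ be real Hilbert spaces and let $A:H\to K$ be a bounded linear operator. Given closed convex sets $C_1,\dots,C_t\subset H$ and $Q_1,\dots,Q_r\subset K$, the multiple-sets split feasibility problem (MSFP) of Censor et al. [1] asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^t C_i:\ Ax\in\bigcap_{j=1}^r Q_j\Big\}.\tag{1.1}$$

The case $t=r=1$ goes back to Censor and Elfving [2], and Byrne [3] devised the CQ algorithm for it. The method of [1] applies projected gradient steps to

$$p(x)=\frac12\sum_{i=1}^t l_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^r\lambda_j\|Ax-P_{Q_j}Ax\|^2,\qquad l_i,\lambda_j>0.\tag{1.2}$$

Such methods require exact projections and an estimate of $\|A\|$. For $t=r=1$, Yang [4] removed the first requirement by projecting onto half-spaces, and López et al. [5] removed the second by computing the step size $\tau_n$ from the current iterate. Let $p_n$ denote (1.2) with the sets replaced by such half-spaces. He et al. [6] obtained strong convergence for the MSFP with the Halpern-type scheme

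$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(x_n-\tau_n\nabla p_n(x_n)\big).\tag{1.3}$$

Kesornprom, Pholasa and Cholamjiak [7] replaced $u$ by a viscosity term $f(x_n)$, in the sense of Moudafi [8], and added an averaging step for a nonexpansive mapping $T$. Their main result, restated with its hypotheses as Theorem 3.2 below, is strong convergence to the point $z=P_{S\cap F(T)}f(z)$.

The difficulty is that $\|x_n-z\|$ need not be monotone. The proof in [7] treats two cases, using the sequence lemmas of Xu [9] and Maingé [10]. Arguments of this kind can be shortened by quoting a lemma of Saejung and Yotkaew [11] or of He and Yang [12], but the two cases then occur in the proof of the lemma. Recently, Barros et al. [13, Lemma 3.1] gave an elementary substitute for Halpern's iteration in $\mathbb R^n$, which handles the lower and upper limits by separate contradiction arguments.

The shortest earlier method that we know, and the closest to ours, places the residual divided by $\alpha_n$ inside the perturbation term of Xu's lemma. We recall this idea from work on split fixed point problems, notably that of Wang and Xu [14] and Yao et al. [15], and we claim no credit for it. In its usual form, one proves boundedness by a separate estimate, shows that the upper limit of the perturbation is finite, analyses a subsequence attaining that limit, and applies Xu's lemma.

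In this paper, we shorten that method by retaining a negative quadratic term in the basic estimate. The perturbation is then bounded above before anything is known about the iterates, so boundedness and convergence become two instances of one observation. What remains is to show that a certain set of indices is finite. We use only the basic properties of the metric projection, Banach's contraction principle, and weak sequential compactness of bounded sets.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $F(T)$ for the set of fixed points of $T$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $a$-Lipschitz for some $a\in(0,1)$.

The subdifferential $\partial h(x)$ of a convex function $h:H\to\mathbb R$ consists of the vectors $\xi$ such that

$$h(x)+\langle\xi,y-x\rangle\le h(y),\qquad\forall y\in H.\tag{2.1}$$

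If $\partial h(x)\ne\emptyset$ for every $x$, then $h$ is a supremum of continuous affine functions, so $\{h\le0\}$ is closed and convex.

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad\forall y\in C.\tag{2.2}$$

**Lemma 2.1.** *Let $T:H\to H$ be nonexpansive and put $G=I-T$. Then*

$$\|Gx-Gy\|^2\le2\langle Gx-Gy,\,x-y\rangle,\qquad\forall x,y\in H,\tag{2.3}$$

*and $F(T)$ is closed and convex.*

*Proof.* Expanding $\|(x-y)-(Gx-Gy)\|^2\le\|x-y\|^2$ gives (2.3). Hence $F(T)$ lies in each of the closed convex sets $\{y:\|Gx\|^2\le2\langle Gx,x-y\rangle\}$, $x\in H$. Taking $x=y$ shows that it equals their intersection. □

## 3 Main Results

### 3.1 Strong Convergence Theorem

As in [7], we assume throughout this section that:

- $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i:H\to\mathbb R$ and $q_j:K\to\mathbb R$ are convex, and their subdifferentials are everywhere nonempty and bounded on bounded sets;
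- $T:H\to H$ is nonexpansive and $\Gamma:=S\cap F(T)\neq\emptyset$.

By Section 2, $\Gamma$ is closed and convex. We keep the notation $G=I-T$.

To treat both families of constraints at once, enumerate the triples $(c_i,I,l_i)$ and $(q_j,A,\lambda_j)$ as $(h_k,A_k,\mu_k)$, $1\le k\le t+r$. Then $S=\{x:h_k(A_kx)\le0\text{ for all }k\}$. Given $x_n$, choose $\xi_k^n\in\partial h_k(A_kx_n)$ and set

$$E_k^n=\{y:\ h_k(A_kx_n)\le\langle\xi_k^n,A_kx_n-y\rangle\},\qquad v_k^n=A_kx_n-P_{E_k^n}A_kx_n.\tag{3.1}$$

These are the sets $C_i^n$ and $Q_j^n$ of [7], and $A_k(S)\subset E_k^n$ by (2.1). The relaxed function $p_n$ satisfies

$$p_n(x_n)=\frac12\sum_k\mu_k\|v_k^n\|^2,\qquad\nabla p_n(x_n)=\sum_k\mu_kA_k^*v_k^n.\tag{3.2}$$

**Algorithm 3.1** ([7]). Let $f:H\to H$ be a contraction with constant $a$, and let $\alpha_n,\beta_n\in(0,1)$ and $\rho_n\in(0,4)$. From any $x_1\in H$, compute

$$\begin{aligned}u_n&=x_n-\tau_n\nabla p_n(x_n),\\ y_n&=\alpha_nf(x_n)+(1-\alpha_n)u_n,\\ x_{n+1}&=\beta_ny_n+(1-\beta_n)Ty_n,\end{aligned}\tag{3.3}$$

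where $\tau_n=\rho_np_n(x_n)/d_n^2$ and $d_n=\big(\|\nabla p_n(x_n)\|^2+\|Gx_n\|^2\big)^{1/2}$.

In [7] the iteration stops if $d_n=0$, and the convergence theorem concerns runs that do not stop. We instead put $\tau_n=0$ in that event and continue, which includes all such runs.

**Theorem 3.2** ([7, Theorem 3.2]). *Under the standing assumptions, suppose that*

*(a1) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

*(a2) $\inf_n\rho_n(4-\rho_n)>0$;*

*(a3) $\inf_n\beta_n(1-\beta_n)>0$.*

*Then the sequence $(x_n)$ of Algorithm 3.1 converges strongly to the unique point $z$ with $z=P_\Gamma f(z)$.*

*Proof.* Put $e_n=p_n(x_n)/d_n$, with $e_n=0$ if $d_n=0$.

**Step 1: descent.** Let $z$ be any point of $\Gamma$. Since $A_kz\in E_k^n$, (2.2) gives

$$\|v_k^n\|^2\le\langle v_k^n,A_k(x_n-z)\rangle,\qquad\text{hence}\qquad 2p_n(x_n)\le\langle\nabla p_n(x_n),x_n-z\rangle.\tag{3.4}$$

In particular $p_n(x_n)=0$ if $d_n=0$. So for every $n$,

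$$p_n(x_n)=d_ne_n,\qquad\tau_np_n(x_n)=\rho_ne_n^2,\qquad\|u_n-x_n\|\le\rho_ne_n.$$

Expanding the square and using (3.4), we obtain

$$\|u_n-z\|^2\le\|x_n-z\|^2-\rho_n(4-\rho_n)e_n^2.\tag{3.5}$$

Likewise, $x_{n+1}=y_n-(1-\beta_n)Gy_n$, and $\|Gy_n\|^2\le2\langle Gy_n,y_n-z\rangle$ by (2.3). Therefore

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\beta_n(1-\beta_n)\|Gy_n\|^2.\tag{3.6}$$

**Step 2: weak limits.** *Suppose that $(x_n)$ is bounded and that, along a subsequence, $e_n\to0$, $Gy_n\to0$ and $x_n\rightharpoonup w$. Then $y_n\rightharpoonup w$ along it, and $w\in\Gamma$.*

All limits in this step are taken along the subsequence. First,

$$\|y_n-x_n\|\le\alpha_n\|f(x_n)-x_n\|+4e_n\to0,$$

so $y_n\rightharpoonup w$. By (2.3),

$$\|Gy_n-Gw\|^2\le2\langle Gy_n-Gw,\,y_n-w\rangle\to0,$$

so $Gw=0$.

Next, $(d_n)$ is bounded, because $\|v_k^n\|\le\|A_k\|\|x_n-z\|$ by (3.4), and $\|Gx_n\|\le2\|x_n-z\|$. Hence $p_n(x_n)=d_ne_n\to0$, so $v_k^n\to0$ for each $k$. Choose $\eta\in\partial h_k(A_kw)$. By (2.1), (3.1) and the boundedness of $(\xi_k^n)$,

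$$h_k(A_kw)+\langle\eta,A_k(x_n-w)\rangle\le h_k(A_kx_n)\le\langle\xi_k^n,v_k^n\rangle\to0.$$

Thus $h_k(A_kw)\le0$ for each $k$, and $w\in\Gamma$.

**Step 3: the main inequality.** From now on, $z$ is the unique fixed point of the contraction $P_\Gamma f$. Put $b=f(z)-z$, $\kappa=1-a$ and $s_n=\|x_n-z\|^2$. Take the inner product of

$$y_n-z=\alpha_n\big(f(x_n)-f(z)\big)+(1-\alpha_n)(u_n-z)+\alpha_nb$$

with $2(y_n-z)$. Since $2\|f(x_n)-f(z)\|\|y_n-z\|\le a(s_n+\|y_n-z\|^2)$, we get

$$2\|y_n-z\|^2\le a\alpha_ns_n+(1-\alpha_n)\|u_n-z\|^2+(1-\kappa\alpha_n)\|y_n-z\|^2+2\alpha_n\langle b,y_n-z\rangle.$$

Subtracting $\|y_n-z\|^2$ and inserting (3.5) and (3.6) gives

$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_n\varphi(y_n)-R_n,\tag{3.7}$$

where

$$\begin{aligned}\varphi(y)&=2\langle b,y-z\rangle-\kappa\|y-z\|^2\ \le\ M:=\|b\|^2/\kappa,\\ R_n&=(1-\alpha_n)\rho_n(4-\rho_n)e_n^2+\beta_n(1-\beta_n)\|Gy_n\|^2\ \ge\ 0.\end{aligned}$$

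**Step 4: conclusion.** Call $\varepsilon\ge0$ *admissible* if

$$\alpha_n\varphi(y_n)-R_n\le\kappa\alpha_n\varepsilon\tag{3.8}$$

for all large $n$. In that case (3.7) gives

$$s_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(s_n-\varepsilon)$$

for all large $n$. The factors $1-\kappa\alpha_n$ lie in $(0,1)$, and their product tends to $0$ because $\sum\alpha_n=\infty$. Hence $\limsup_n s_n\le\varepsilon$.

The number $M/\kappa$ is admissible, so $(x_n)$ is bounded. It remains to show that every $\varepsilon>0$ is admissible.

Suppose that (3.8) fails along a subsequence. Along it,

$$R_n<M\alpha_n\qquad\text{and}\qquad\kappa\varepsilon<\varphi(y_n)\le2\langle b,y_n-z\rangle.\tag{3.9}$$

The first inequality and (a1)–(a3) give $e_n\to0$ and $Gy_n\to0$. Pass to a further subsequence with $x_n\rightharpoonup w$. By Step 2, $y_n\rightharpoonup w\in\Gamma$. The second part of (3.9) and (2.2) now give

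$$0<\kappa\varepsilon\le2\langle f(z)-z,\,w-z\rangle\le0,$$

a contradiction. Therefore $x_n\to z$. □

**Remark 3.3.** The estimates of Step 1 are standard and also appear in [7]. Step 2 contains the usual proofs of demiclosedness and weak lower semicontinuity, and the product in Step 4 is the elementary fact behind Xu's lemma. Step 3 starts from the expansion used in [7, (3.10)], but it keeps the term $-\kappa\|y_n-z\|^2$, which makes $\varphi$ bounded above.

Compared with [7], the proof dispenses with Maingé's indices, the two cases, the Lipschitz lemma for $\nabla p$, and the estimates for $\|x_n-Tx_n\|\to0$ and for successive differences. Compared with the method of [14, 15] described in Section 1, it dispenses with the separate boundedness estimate, the finiteness of an upper limit, and the subsequence attaining it.

**Remark 3.4.** Conditions (a2) and (a3) were used only to deduce $e_n\to0$ and $Gy_n\to0$ from $R_n<M\alpha_n$. The same proof therefore works under (a1) and the weaker conditions

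$$\frac{\alpha_n}{\rho_n(4-\rho_n)}\to0,\qquad\frac{\alpha_n}{\beta_n(1-\beta_n)}\to0.\tag{3.10}$$

### 3.2 Weak Convergence Theorem

The second algorithm of [7] omits the viscosity term.

**Algorithm 3.5** ([7]). Run Algorithm 3.1 with $\alpha_n=0$ for all $n$, so that $y_n=u_n$.

**Theorem 3.6** ([7, Theorem 3.4]). *Under the standing assumptions, (a2) and (a3), the sequence $(x_n)$ of Algorithm 3.5 converges weakly to a point of $\Gamma$.*

*Proof.* Steps 1 and 2 remain valid when $\alpha_n=0$. By (3.5) and (3.6), for every $z\in\Gamma$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\rho_n(4-\rho_n)e_n^2-\beta_n(1-\beta_n)\|Gy_n\|^2.$$

Hence $\|x_n-z\|$ converges, $e_n\to0$ and $Gy_n\to0$. By Step 2, every weak subsequential limit of the bounded sequence $(x_n)$ lies in $\Gamma$.

We finish with Opial's argument [16]. If $w$ and $w'$ are two such limits, then $\|x_n-w\|^2-\|x_n-w'\|^2$ converges. Along the two subsequences its limit is $-\|w-w'\|^2$ and $\|w-w'\|^2$, respectively. So $w=w'$, and $(x_n)$ converges weakly. □

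## 4 Examples

Two exact computations show that neither ratio in (3.10) can be assumed merely bounded. In both, take $H=K=\mathbb R$, $A=I$, $t=r=1$, $l_1=\lambda_1=\frac12$, $f\equiv1$, $\alpha_n=\frac1{n+2}$ and $x_1=\frac12$.

**Example 4.1.** Let $c_1(x)=q_1(x)=x$, $T=I$, $\beta_n=\frac12$ and $\rho_n=\frac2{n+1}$. Then $\Gamma=(-\infty,0]$ and $z=0$. For $x_n>0$ we have $\tau_n=\frac1{n+1}$ and

$$x_{n+1}=\frac{1+nx_n}{n+2}.$$

Thus $x_n=\frac12$ for all $n$. The two ratios in (3.10) tend to $\frac18$ and $0$.

**Example 4.2.** Let $c_1=q_1\equiv-1$, $T\equiv0$, $\rho_n=2$ and $\beta_n=\frac{n+2}{n+3}$. Then $\Gamma=\{0\}$, $p_n\equiv0$ and

$$x_{n+1}=\frac{1+(n+1)x_n}{n+3}.$$

Again $x_n=\frac12$ for all $n$. The two ratios in (3.10) tend to $0$ and $1$.
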